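# CQuadNet: A Sharp Threshold for Closed-Form Layers with Hard Ellipsoidal Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a neural network layer can enforce input-dependent ellipsoidal constraints exactly and in closed form, that is, by a fixed finite sequence of exact arithmetic operations, comparisons and elementary functions. Consider $n$ outputs subject to any number of affine and ellipsoidal constraints, where the ellipsoids have $m$ shapes and the feasible set is only assumed to be non-empty. We prove that a closed-form layer exists if and only if $(m-2)(n-2)\le 1$. In this range we obtain a layer, CQuadNet, that needs no interior point and preserves universal approximation. For two ellipsoids, its size is polynomial in $n$. Outside this range, every closed-form model violates the constraints on some instance. If sines, cosines and error functions receive only bounded arguments, it does so on an open set of strictly feasible instances. When a polynomial root solver is added, the least degree it must handle is $(2n/s)^{\Theta(s)}$ with $s=\min(m,n)$, for $m\ge3$ and $n\ge2$.

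## 1 Introduction

**Table 1.** Hard-constraint layers for $n$ outputs. Here $m$ counts the shapes of the ellipsoids, that is, their Hessians up to scale.

| Method | Constraints | Satisfaction | Computation |
|---|---|---|---|
| RAYEN | Convex, interior point supplied | Exact | Closed form |
| DC3, HardNet++ | Nonlinear | To a tolerance | Iterative |
| HardNet-Aff | Affine, full row rank | Exact | Closed form |
| CAffNet | Affine, any number | Exact | Closed form |
| **This paper** | Affine and ellipsoidal, $(m-2)(n-2)\le1$ | Exact | **Closed form** |
| **This paper** | Affine and ellipsoidal, $(m-2)(n-2)\ge2$ | Exact | **No closed form exists** |

A learned controller that must respect a safety constraint needs a guarantee for every input and every choice of weights. Closed-form constraint layers give this guarantee at a cost that is fixed in advance. HardNet-Aff (Min & Azizan, 2025) does so for input-dependent affine constraints of full row rank. CAffNet (Zhao et al., 2026) removes the rank condition and asks only for a non-empty feasible set. Its authors leave non-affine constraints open.

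Ellipsoids are the first such case, arising from energy bounds, thrust limits and discrete-time quadratic Lyapunov conditions. RAYEN (Tordesillas et al., 2023) enforces them by moving toward an interior point, but input-dependent constraints need a new point for every input. DC3 (Donti et al., 2021) and HardNet++ (Goertzen et al., 2026) iterate to a tolerance. Findeisen et al. (2026) unroll a polynomial iteration for an ellipsoid, and SOC-Net (Oh et al., 2026) uses a closed-form projection or a scalar root for each cone constraint. This leaves the question of whether CAffNet's guarantee is attainable when several ellipsoids act on the same outputs.

Algebraic results come close to this question. Exact optimizers can be unsolvable by radicals (Bajaj, 1988), and their degrees are known for generic quadratic programs (Nie & Ranestad, 2009). However, a layer may return any feasible point, so the difficulty of optimization does not settle the matter. Some convex systems with rational data have no rational solution (Scheiderer, 2016), but a layer may use irrational operations. In the other direction, feasibility can be tested in polynomially many operations for a fixed number of quadrics (Barvinok, 1993), which does not give a formula for a feasible point. Recent strongly polynomial algorithms are reported to cover cone constraints whose Hessians span one dimension (see Elder, 2026).

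We find the exact boundary. Our contributions are as follows.

1. **A sharp threshold.** A closed-form layer exists if and only if there are at most two shapes, or at most two outputs, or three shapes and three outputs (Theorem 4.3).
2. **A new layer.** In all of these cases, CQuadNet enforces any number of constraints and retains universal approximation. Its main component is a formula of polynomial size for a common point of two ellipsoids, valid however thin their intersection is (Theorem 3.3).
3. **Impossibility for all closed-form architectures.** Three ellipsoids on four outputs, or four on three, defeat every closed-form model, even when they are almost spheres (Theorem 4.2). With $n+1$ ellipsoids, eigendecompositions of size up to $2^{\lfloor n/2\rfloor}$ do not suffice either, for $n\ge3$.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $A^\dagger$ for the pseudoinverse. The output $y\in\mathbb R^n$ must satisfy

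$$
q_i(y):=y^\top Q_{\sigma(i)}\,y+a_i^\top y-b_i\le0,\qquad i=1,\dots,p. \tag{1}
$$

Here $Q_0=0$, and the *shapes* $Q_1,\dots,Q_m$ are symmetric positive definite. The fixed map $\sigma:\{1,\dots,p\}\to\{0,\dots,m\}$ takes each of the values $1,\dots,m$. The *data* $(Q_j,a_i,b_i)$ may all depend on the input $x$, and $\mathcal S$ denotes the feasible set. The *basic problem* has $p=m$, so it consists of one ellipsoid of each shape.

### 2.2 Closed-Form Programs

**Definition 2.1 (Program).** Let $k\ge4$. A *$k$-program* is a finite sequence of instructions, each applied exactly to inputs, real constants or earlier values. The instructions are:

- $+$, $-$, $\times$, $\div$ and sign;
- $\exp$, $\log$, $\arctan$, $\sin$, $\cos$ and $\operatorname{erf}$;
- the $i$-th smallest distinct real root of a polynomial of degree at most $k$, given its coefficients.

An undefined instruction returns $0$. A *closed-form program* is a $4$-program. A program is *tame* if all arguments of $\sin$, $\cos$ and $\operatorname{erf}$ stay in a fixed bounded interval.

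For $k=4$, the root instruction only abbreviates the classical formulas. Closed-form programs can express branching, real radicals, pseudoinverses and finite minimization. They include feedforward networks and transformers with the usual activations, CAffNet, and any fixed number of unrolled gradient or Newton steps. A $k$-program can also diagonalize symmetric $k\times k$ matrices.

**Definition 2.2 (Anchor).** An *anchor* is a program that maps the data to a point of $\mathcal S$ whenever $\mathcal S\ne\emptyset$. We let $\kappa(m,n)$ be the least $k\ge4$ for which the basic problem has a $k$-program anchor.

Any hard-constraint layer gives an anchor, by fixing the network output that it receives. Lower bounds for anchors therefore apply to all layers.

## 3 Methods

CQuadNet computes an anchor and then moves the network output toward it. Like CAffNet, it uses no constraint qualification.

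**Assumption 3.1.** The set $\mathcal S(x)$ is non-empty for every input $x$.

### 3.1 Constraint Decomposition

Two constraints of the same shape differ by an affine function. Combining this with the minimal-face argument of Zhao et al. (2026) gives the following reduction, proved in Appendix A.

**Lemma 3.2 (Reduction to the Basic Problem).** If the basic problem has a $k$-program anchor, then so does (1), for every $p$ and $\sigma$. It makes at most $p^m\sum_{j\le n}\binom pj$ calls to the basic anchor.

### 3.2 Anchors for the Basic Problem

For one ellipsoid, the center is an anchor. For two, let $y(t)$ minimize $(1+t)q_1+(1-t)q_2$, where $t\in[-1,1]$, and let $\phi(t)$ be the minimum value. This pencil is classical in contact detection, where a double root signals tangency (Perram & Wertheim, 1985; Wang et al., 2001). The function $\phi$ is rational, and it is concave on $[-1,1]$. Since $\phi'(t)=(q_1-q_2)(y(t))$,

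$$
2q_1(y(t))=\phi(t)+(1-t)\phi'(t),\qquad 2q_2(y(t))=\phi(t)-(1+t)\phi'(t). \tag{2}
$$

When the ellipsoids barely overlap, the feasible values of $t$ form an arbitrarily short interval, which no fixed number of bisections can find. We use instead a weighted mean of all the complex zeros of $\phi$:

$$
\hat t=\frac{\sum_{\phi(\rho)=0}\rho\,w(\rho)}{\sum_{\phi(\rho)=0}w(\rho)},\qquad w(\rho)=\frac1{(1+\rho^2)^2\,\phi'(\rho)^2}. \tag{3}
$$

This expression is symmetric in the zeros, so it can be evaluated without finding them. As the overlap shrinks, two zeros approach each other and their weights dominate. The accuracy of (3) therefore improves at the rate at which the target shrinks. Appendix B uses this to prove the following.

**Theorem 3.3 (Two Ellipsoids).** For $m=2$ and every $n$, the basic problem has a closed-form anchor with $n^{O(1)}$ instructions. It uses only arithmetic, comparisons and real radicals.

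For more ellipsoids, we use the fact that a point between two roots can be easier to find than either root. The proof is in Appendix C.

**Lemma 3.4 (A Point between Two Roots).** There is a $k$-program that maps each nonzero real polynomial of degree at most $2k+1$ to a finite list of numbers with the following property. Whenever $\alpha\le\beta$ are two real roots, counted with multiplicity, the list meets $[\alpha,\beta]$.

In Appendix D, this lemma yields a hyperplane that meets $\mathcal S$. Induction on the dimension then gives the next bound.

**Theorem 3.5 (General Anchor).** For all $m,n\ge1$,

$$
\kappa(m,n)\le U(m,n):=\max\Big\{4,\ 2^{\min(m-1,n)},\ \max_{1\le j\le\min(m,n)}2^{j-1}\tbinom{n-1}{j-1}\Big\}.
$$

In particular, a closed-form anchor exists if $n\le2$ or $m=n=3$.

### 3.3 The CQuadNet Layer

Let $z=f_\theta(x)$ be the network output and $c\in\mathcal S(x)$ the anchor. Let $z'$ be the Euclidean projection of $z$ onto the polyhedron defined by the affine constraints in (1). This is CAffNet with a zero null-space term: $z'$ is the nearest point of that polyhedron among $z$ and the points $z-A_\gamma^\dagger(A_\gamma z-b_\gamma)$, where $\gamma$ ranges over sets of at most $n$ affine constraints. The output of CQuadNet is

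$$
\mathcal P^*(x,z)=z'+\tau(c-z'),\qquad \tau=\min\{t\in[0,1]: z'+t(c-z')\in\mathcal S(x)\}. \tag{4}
$$

This is a radial step of the kind used in RAYEN, and $\tau$ requires one quadratic equation per constraint. Because the ellipsoids are strictly convex, the anchor need not be interior. The following theorem is proved in Appendix E.

**Theorem 3.6 (Constraint Satisfaction and Universal Approximation).** Under Assumption 3.1, $\mathcal P^*(x,z)\in\mathcal S(x)$ for all $z$, and $\mathcal P^*(x,z)=z$ if $z$ is feasible. Suppose also that the data are continuous on a compact set $\mathcal X$, and that $f$ is continuous with $f(x)\in\mathcal S(x)$. Then there is a constant $C$ such that

$$
\|\mathcal P^*(x,z)-f(x)\|\le C\|z-f(x)\|^{1/2}
$$

whenever $x\in\mathcal X$ and $\|z-f(x)\|\le1$. Hence any class of networks that is dense in $\mathcal C(\mathcal X,\mathbb R^n)$, followed by (4), uniformly approximates every continuous feasible target.

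**Remark 3.7 (Scalability).** The polynomial size bound concerns two ellipsoids. Further constraints incur the enumeration in Lemma 3.2. The proof of Lemma 3.4 uses compactness, so we have no size bound for $m=n=3$. Like CAffNet, the layer may be discontinuous. All statements concern exact arithmetic, and we make no claim about floating-point stability.

## 4 Limits of Closed-Form Layers

We now construct ellipsoids whose only common point solves a prescribed equation. Let $q_\xi$ be a family of quadratic functions that depends affinely on $\xi\in\mathbb R^{m-1}$. Let $\Sigma$ be a simplex with $0$ in its interior, such that $q_\xi$ is strictly convex for all $\xi\in\Sigma$. Suppose that

$$
q_\xi(y^*)=0\ \text{ for all }\xi,\qquad \nabla q_{\xi^*}(y^*)=0\ \text{ for some }\xi^*\in\Sigma. \tag{5}
$$

Impose $q_\xi\le0$ at the $m$ vertices of $\Sigma$. Then $y^*$ is feasible. Every feasible point satisfies $q_{\xi^*}\le0$, and $y^*$ is the unique minimizer of $q_{\xi^*}$. Therefore $\mathcal S=\{y^*\}$.

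### 4.1 Four Ellipsoids on Three Outputs

Following the form of Minty's (1962) inequality, put $q_\xi(y)=(y-\xi)^\top F(y)$, where

$$
F(y)=\big(y_1(1+y_3)-h,\ \ y_2(1-y_3)-h,\ \ \alpha y_3+y_2^2-y_1^2-x\big).
$$

The cubic terms cancel. For small $\xi$ and for $\alpha$ near $1$, the quadratic part of $q_\xi$ is close to $\|y\|^2$. The point $y^*=(h/(1+u),\,h/(1-u),\,u)$ is a zero of $F$ when

$$
\alpha u-R(u)=x, \tag{6}
$$

where $R(u)=h^2/(1+u)^2-h^2/(1-u)^2$ has degree $4$. Fix a small $\Sigma$. For small $h\ne0$ and small $x$, the intermediate value theorem gives a real solution with $y^*\in\Sigma$. Then (5) holds with $\xi^*=y^*$.

### 4.2 A Family of $2r+1$ Ellipsoids on $rd$ Outputs

Let $d\ge2$ be even, and let $J_0$ be a skew-symmetric orthogonal $d\times d$ matrix. The form $\omega(v,v')=(J_0v)^\top v'$ is skew-symmetric, and $\omega(v,J_0v)=\|v\|^2$. Choose $J$ near $J_0$ with distinct eigenvalues, and choose small generic $g,h\in\mathbb R^d$. Then

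$$R_0(u)=h^\top(uI-J)^{-1}g$$

has degree $d$, has no real pole, and is uniformly small on $\mathbb R$.

Write $y=(v_1,\dots,v_r)$ with $v_i\in\mathbb R^d$, and define the affine functions

$$
u_1=\frac{h^\top v_r+x}{\alpha},\qquad u_{i+1}=h^\top v_i\ \ (i<r),\qquad z_i=Jv_i+g,\qquad z_i'=Jz_i+u_ig.
$$

For $\xi=(t,t')\in\mathbb R^r\times\mathbb R^r$, put

$$
q_\xi(y)=\sum_{i=1}^r\big[\omega(z_i,z_i')-t_i\,\omega(v_i,z_i')+t_i'\,\omega(v_i,z_i)\big].
$$

This equals $\|y\|^2$ when $J=J_0$ and $g=h=\xi=0$. Its quadratic part is therefore close to $\|y\|^2$ on a small $\Sigma$.

Let $R$ be the $r$-fold composition of $R_0$. It has degree $d^r$ and is finite at infinity. It is bounded on $\mathbb R$, so (6) has a real solution $u_1^*$. Set

$$u_{i+1}^*=R_0(u_i^*),\qquad v_i^*=(u_i^*I-J)^{-1}g.$$

At the resulting point $y^*$ we have $u_i=u_i^*$, $z_i=u_i^*v_i$ and $z_i'=u_i^*z_i$. The three vectors $v_i,z_i,z_i'$ are parallel, so every $q_\xi$ vanishes there.

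Define $\xi^*$ by $t_i=u_i^*$ and $t_i'=(u_i^*)^2$. Then

$$
q_{\xi^*}(y)=\sum_i\omega\big(z_i-u_i^*v_i,\ z_i'-u_i^*z_i\big).
$$

Both arguments vanish at $y^*$, so the gradient vanishes too. Finally, $\xi^*\in\Sigma$ when $g,h,x$ are small and $\alpha$ is near $1$. Thus (5) holds.

### 4.3 Impossibility and the Threshold

In both constructions, $R$ is independent of $\alpha$ and finite at infinity. We choose $\alpha$ by the following standard lemma, proved in Appendix F.

**Lemma 4.1 (Symmetric Galois Group).** Let $R$ be a rational function of degree $N-1\ge2$ that is finite at infinity. For all but countably many $\alpha$, equation (6) has Galois group $S_N$ over $\mathbb C(x)$.

**Theorem 4.2 (Impossibility).** Let $(m,n,N)=(4,3,5)$, or let $(m,n,N)=(2r+1,\,rd,\,d^r+1)$ with $r\ge1$ and $d\ge2$ even. Suppose that $4\le k<N$.

**(a)** There is a basic problem with a scalar input $x\in[-\delta,\delta]$ that satisfies Assumption 3.1, and on which every $k$-program returns a feasible point for at most countably many $x$. Its shapes are constant and can be taken arbitrarily close to $I$. Its other coefficients are affine in $x$.

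**(b)** Every tame $k$-program that receives the data of the basic problem returns an infeasible point on a non-empty open set of strictly feasible instances.

The two parts are proved in Appendices F and G. Together with Section 3, they give the main result, proved in Appendix H.

**Theorem 4.3 (Sharp Threshold).** Let $m,n\ge1$. For every $p$ and $\sigma$, a closed-form layer that enforces (1) on all feasible data exists if and only if

$$
(m-2)(n-2)\le1.
$$

Moreover, for $m\ge3$, $n\ge2$ and $s=\min(m,n)$,

$$
(2n/s)^{s/8}\le\kappa(m,n)\le(2en/s)^s.
$$

**Remark 4.4 (Single-Constraint Solvers).** Exact projection onto one ellipsoid requires a root of degree at most $2n$. Take $r=2$ and $d=4$, so that $N=17>2n$. Then five ellipsoids on eight outputs cannot be enforced by any fixed composition of such projections and closed-form operations.

**Remark 4.5 (Scope).** Theorem 4.2 does not exclude layers that accept a tolerance, assume a uniform feasibility margin, or run for a data-dependent number of steps. Nor does it exclude an oracle that solves arbitrary scalar equations.

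## 5 Conclusion

The guarantee of CAffNet extends to any number of ellipsoids of two shapes, to arbitrary ellipses in the plane, and to three shapes in three dimensions. For every other number of shapes and outputs, no closed-form layer has this guarantee. Two questions remain open: the exact growth of $\kappa(m,n)$ in $n$ for fixed $m\ge3$, and a numerically stable version of (3).

## A Proof of Lemma 3.2 (Reduction to the Basic Problem)

*Proof.* For each shape $j$, select one constraint $i_j$ of that shape. Replace every other constraint $i$ of shape $j$ by the affine constraint $q_i-q_{i_j}\le0$. The resulting set $\mathcal S'$ is contained in $\mathcal S$. Given $y\in\mathcal S$, selecting a constraint of largest value at $y$ within each shape gives $y\in\mathcal S'$. So one of the at most $p^m$ selections has $\mathcal S'\neq\emptyset$.

For this selection, take $y\in\mathcal S'$ with a maximal set of active affine constraints. Let $L$ be the affine subspace on which these constraints are equalities. At most $n$ of them suffice to define $L$.

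We claim that every $y'\in L$ lying in the $m$ selected ellipsoids belongs to $\mathcal S'$. Otherwise, the segment from $y$ to $y'$ would contain a point of $\mathcal S'$ with an additional active affine constraint, contradicting maximality.

The program enumerates all selections and all such subspaces. It parametrizes each non-empty subspace by Gaussian elimination and calls the basic anchor on the restricted ellipsoids. If $\dim L<n$, it pads each quadratic with the squares of dummy variables, which are discarded afterwards. It returns the first feasible result. ∎

## B Proof of Theorem 3.3 (Two Ellipsoids)

*Proof.* The program lists polynomially many candidates and returns a feasible one. The first two candidates are the centers $c_1,c_2$. Assume that $\mathcal S\ne\emptyset$ and that neither center is feasible. Then $q_2(c_1)>0$. Also $q_2(c_2)<0$, since otherwise $\mathcal S=\{c_2\}$.

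Set $\eta=\eta_0/n^2$, where $\eta_0>0$ is a sufficiently small absolute constant. All implied constants below are absolute.

**Step 1: A coarse multiplier.** Let $y[\lambda]$ minimize $q_1+\lambda q_2$. As $\lambda$ runs from $0$ to $\infty$, this point moves from $c_1$ to $c_2$. The function $q_2(y[\lambda])$ is nonincreasing, being the derivative of the concave minimum value. It vanishes at some $\lambda_0>0$. The minimum value is nonpositive because $\mathcal S\neq\emptyset$, so $q_1(y[\lambda_0])\le0$.

The number $\lambda_0$ is a root of the nonzero polynomial

$$
\det(Q_1+\lambda Q_2)^2\,q_2(y[\lambda])=\sum_{i=0}^{2n}p_i\lambda^i.
$$

At a root, the largest term in absolute value is at most $2n$ times the second largest. Hence $\lambda_0$ is within a factor $2n$ of $|p_i/p_j|^{1/(j-i)}$ for some $i<j$ with $p_ip_j\ne0$.

Multiply each of these radicals by all powers $(1+\eta)^l$ with integer $|l|\le1+\log_{1+\eta}(2n)$. The resulting list has polynomial size and contains some $\lambda\in[\lambda_0,(1+\eta)\lambda_0]$. For every listed $\lambda$, the program produces $y[\lambda]$ and the candidate of Step 4. We analyze the listed value just found.

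If $y[\lambda]$ is feasible, we are done. Otherwise $q_1(y[\lambda])>0$, so $q_1(y[\lambda_1])=0$ for some $\lambda_1\in[\lambda_0,\lambda)$. Replace $q_2$ by $\lambda q_2$ and define $\phi$ as in Section 3.2. Solving $(1-t)/(1+t)=\lambda_i/\lambda$ for $i=0,1$ shows that each expression in (2) vanishes somewhere on $[0,\eta]$.

**Step 2: A normal form.** For the analysis only, choose affine coordinates in which

$$
q_1+q_2=\|y\|^2+\alpha,\qquad q_1-q_2=\sum_i(d_iy_i^2+2e_iy_i)+\beta.
$$

Positive definiteness gives $|d_i|<1$, and

$$
\phi(t)=\alpha+\beta t-\psi(t),\qquad \psi(t)=t^2\sum_i\frac{e_i^2}{1+d_it}.
$$

If all $e_i$ vanished, then $y(t)$ would be constant and $y[\lambda]=y[\lambda_0]$ would be feasible. A common positive rescaling of the constraints changes none of the candidates, so we may assume $\sum e_i^2=1$. We omit terms with $e_i=0$.

On the complex disc $|t|\le3/4$, the function $\psi$ is holomorphic and equals $t^2+O(|t|^3)$. The two vanishing conditions from Step 1 give $\alpha+\beta=O(\eta)$ and $\alpha-\beta=O(\eta)$. Thus $\alpha,\beta=O(\eta)$.It follows that $\phi$ has a real critical point $t_*=O(\eta)$, which maximizes it on $[-1,1]$. Put $\mu=-\phi(t_*)$. Then $\mu=O(\eta)$, and $\mu\ge0$ because $\mathcal S\ne\emptyset$. For $|t|\le 1/2$,

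$$
\phi(t)=-\mu-(t-t_*)^2\big(\chi+O(|t-t_*|)\big),\qquad \chi=1+O(\eta). \tag{7}
$$

**Step 3: The zeros of $\phi$.** There are at most $n+1$ zeros. For $|t|\le1/2$ we have $\operatorname{Re}(1+d_it)^{-1}\ge2/3$, so $|\psi(t)|\ge\frac23|t|^2$. By Rouché's theorem, $\phi$ has exactly two zeros $\rho_\pm$ in $|t|<1/2$, counted with multiplicity. The same inequality shows that both are $O(\sqrt\eta)$.

Now let $\rho$ be a zero with $|\rho|\ge1/2$. Then $|\rho|/|1+d_i\rho|\ge1/3$, so

$$
H:=\alpha+\sum_i\frac{e_i^2|\rho|^2}{|1+d_i\rho|^2}\ge\frac1{10}.
$$

Direct calculation gives

$$0=\operatorname{Im}\frac{\phi(\rho)}{\rho}=-\frac{H\operatorname{Im}\rho}{|\rho|^2},$$

so $\rho$ is real. Differentiating $\phi(t)/t$ at $\rho$ then gives $\phi'(\rho)=-H/\rho$. Every such zero is therefore simple and satisfies

$$
|w(\rho)|\le\frac{100\rho^2}{(1+\rho^2)^2},\qquad\text{whence}\qquad (1+|\rho|)\,|w(\rho)|=O(1). \tag{8}
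$$

**Step 4: The refined candidate.** By the Schur complement formula, $\phi$ is a quotient of two determinants of matrices that are linear in $t$. Interpolation and Euclid's algorithm compute it in lowest terms, $\phi=P/D$, with polynomially many operations.

*Case 1: $P$ has a multiple root.* By Step 3 and (7), this happens exactly when $\mu=0$. The root is then $t_*$, and $\gcd(P,P')$ is linear. The program reads off $t_*$, and $y(t_*)$ is feasible by (2).

*Case 2: All roots of $P$ are simple.* Then $\mu>0$. Let $M$ be the companion matrix of $P$, and put

$$W=D(M)^2\big[(I+M^2)P'(M)\big]^{-2}.$$

The inverse exists by Step 3, and (3) equals $\operatorname{tr}(MW)/\operatorname{tr}(W)$. The candidate is $y(\tilde t)$, where

$$
\tilde t=\hat t-\phi'(\hat t)/\phi''(\hat t).
$$

Since $\phi<0$ on $[-1,1]$, the zeros $\rho_\pm$ are complex conjugates. Expansion (7) and its derivative give

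$$
\rho_\pm-t_*=\pm \mathrm i\sqrt{\mu/\chi}+O(\mu),\qquad 
w(\rho_\pm)=-\frac{1+O(\sqrt\mu)}{4\chi\mu(1+t_*^2)^2}.
$$

The leading terms cancel in $\sum_\pm w(\rho_\pm)(\rho_\pm-t_*)$, so this sum is $O(1)$. Together with (8), this shows

$$
\sum_\rho w(\rho)(\rho-t_*)=O(n),\qquad \Big|\sum_\rho w(\rho)\Big|\ge\frac1{3\mu}-O(n)\ge\frac1{4\mu}.
$$

Hence $\hat t-t_*=O(n\mu)$. Near $t_*$, the derivative $\phi''$ is bounded away from zero and $\phi'''$ is bounded, so the Newton step gives $\tilde t-t_*=O(n^2\mu^2)$. Consequently

$$|\phi'(\tilde t)|=O(n^2\mu^2)=O(\eta_0\mu)\le\mu/2.$$

Also $|\tilde t|<1$ and $\phi(\tilde t)\le-\mu$. Both expressions in (2) are therefore nonpositive. ∎

## C Proof of Lemma 3.4 (A Point between Two Roots)

The division step below follows the idea of MacLane's (1936) key polynomials.

*Proof.* Enumerate the single-output $k$-programs with rational constants as $F_1,F_2,\dots$. Suppose that no finite list works. Then for each $j$ there is a polynomial with two roots whose interval is missed by $F_1,\dots,F_j$.

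Pass to a nonprincipal ultrapower $\mathbb R^*$. We obtain a nonzero polynomial $P$ of degree at most $2k+1$, with two roots $\alpha\le\beta$, such that $K=\{F_j(P):j\ge1\}$ misses $[\alpha,\beta]$. The set $K$ is a field containing the coefficients of $P$. It is closed under real radicals and under taking roots in $\mathbb R^*$ of polynomials of degree at most $k$.

If $\alpha=\beta$, then the square of the minimal polynomial of $\alpha$ over $K$ divides $P$. That minimal polynomial has degree at most $k$, so $\alpha\in K$, a contradiction.

Now let $\alpha<\beta$. The difference $\beta-\alpha$ is algebraic over $K$. Comparing the two largest terms of its minimal polynomial, as in Appendix B, shows that it is within a finite factor of a positive radical $r\in K$. Put

$$
\mathcal J=\{u\in\mathbb R^*: |u-\alpha|\le lr\text{ for some }l\in\mathbb N\}.
$$

Then $K\cap\mathcal J=\emptyset$, because adding a suitable rational multiple of $r$ moves any point of $\mathcal J$ into $[\alpha,\beta]$.

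Let $G\in K[u]$ be a nonzero polynomial of least degree with a root in $\mathcal J$. Its degree $\nu$ exceeds $k$, so $\deg P<2\nu$. Write $\approx$ for equality up to an infinitesimal. We claim that every nonzero $A\in K[u]$ with $\deg A<\nu$ satisfies

$$
\frac{A(u)}{A(\alpha)}\approx1,\qquad \frac{rA'(u)}{A(\alpha)}\approx0\qquad(u\in\mathcal J). \tag{9}
$$

This is clear for constants. Otherwise, induction on the degree gives $A'(u)/A'(\alpha)\approx1$ on $\mathcal J$. If $|A(\alpha)|\le lr|A'(\alpha)|$ for some $l\in\mathbb N$, then the mean value theorem shows that $A$ changes sign on $[\alpha-2lr,\alpha+2lr]$. This contradicts the minimality of $\nu$. Hence $rA'(\alpha)/A(\alpha)\approx0$, and (9) follows.

Divide to obtain $P=A_0+A_1G$, with $\deg A_0,\deg A_1<\nu$. We have $A_1\ne0$, since $P$ has a root in $\mathcal J$. Put $T=A_1(\alpha)G'(\alpha)\ne0$.

Apply (9) to $G'$. Since $G$ has a root in $\mathcal J$, the ratio $G(u)/(rG'(\alpha))$ is finite on $\mathcal J$. Since $A_0(\alpha)=-A_1(\alpha)G(\alpha)$, the ratio $A_0(\alpha)/(rT)$ is finite too. Therefore (9) gives

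$$
\frac{P'(u)}T=\frac{A_0'(u)}T+\frac{A_1'(u)G(u)}T+\frac{A_1(u)G'(u)}T\approx0+0+1\qquad(u\in\mathcal J).
$$

This contradicts Rolle's theorem on $[\alpha,\beta]$. ∎

## D Proof of Theorem 3.5 (General Anchor)

*Proof.* The function $U$ is nondecreasing in $n$. By induction on $n$, it suffices to list numbers, one of which lies in the interval $\mathcal I=\{y_n:y\in\mathcal S\}$. The program then solves the basic problem in each corresponding hyperplane, which is a single point when $n=1$.

**Generic data.** For a set $\gamma$ of $j$ constraints with $1\le j\le n$, let

$$V_\gamma=\{y\in\mathbb C^n:q_i(y)=0\text{ for }i\in\gamma\}.$$

There is a nonzero real polynomial $G$ in the data such that, when $G(q)\ne0$, the following hold.

- No $n+1$ of the quadrics have a common zero.
- Each $V_\gamma$ is a transverse intersection, smooth of dimension $n-j$.
- The function $y_n$ has exactly $2^j\binom{n-1}{j-1}$ critical points on $V_\gamma$. For $j=n$, these are the $2^n$ points of $V_\gamma$.

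The first two statements follow from Bertini's theorem. The third is the count of Nie & Ranestad (2009, Theorem 2.2) for a generic linear objective and $j$ generic quadratic equations. A linear change of coordinates makes that objective $y_n$.

The elementary symmetric functions of the critical values are rational in the data. Clearing denominators gives a real polynomial $P_\gamma(u;q)$ whose roots in $u$ are those values, with multiplicity. We enlarge $G$ so that the leading coefficient of $P_\gamma$ is nonzero whenever $G(q)\neq0$. If $j=n<m$, we replace $P_\gamma$ by its square. In every case, $\deg_uP_\gamma\le2U(m,n)$.

Suppose that $G(q)\ne0$ and $\mathcal S\ne\emptyset$. We claim that some $P_\gamma$ has two roots in $\mathcal I$, counted with multiplicity. Choose $y\in\mathcal S$ with a maximal active set $\gamma$. Compactness and genericity give $1\le|\gamma|\le n$. By maximality, the connected component $C$ of $V_\gamma\cap\mathbb R^n$ through $y$ lies in $\mathcal S$. There are three cases.

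- If $|\gamma|<n$, then $C$ is a compact manifold of positive dimension. It contains at least two critical points.
- If $|\gamma|=n=m$, then all real points of $V_\gamma$ are feasible. Their number is positive and even.
- If $|\gamma|=n<m$, then $y_n$ is a double root of the squared polynomial.

**Arbitrary data.** Fix a tuple $v$ of quadratic functions near $-(1+\|y\|^2)$, at which the top-degree part of $G$ is nonzero. Each $v_i$ is negative everywhere.

For every feasible $q$ and all small $\varepsilon>0$, the data $q+\varepsilon v$ are then generic, strictly convex and feasible. Their feasible sets are uniformly bounded, and all limit points of these sets as $\varepsilon\downarrow0$ lie in $\mathcal S$. Along a sequence $\varepsilon\downarrow0$, the claim holds with the same $\gamma$, and the two roots converge to points of $\mathcal I$.

Expand

$$P_\gamma(u;q+\varepsilon v)=\sum_l\varepsilon^lP_{\gamma,l}(u;q),$$

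and let $l$ be least with $P_{\gamma,l}(\cdot\,;q)\not\equiv0$. This polynomial is the limit of $\varepsilon^{-l}P_\gamma(u;q+\varepsilon v)$. By Hurwitz's theorem, it has two roots in $\mathcal I$, counted with multiplicity.

The coefficients of the finitely many $P_{\gamma,l}$ are polynomials in the data. Applying Lemma 3.4 with $k=U(m,n)$ to all of them produces the required list. ∎

## E Proof of Theorem 3.6 (Constraint Satisfaction and Universal Approximation)

*Proof.* The first two assertions follow directly from (4).

Write $f=f(x)$. Euclidean projection is nonexpansive and fixes $f$, so $\|z'-f\|\le\|z-f\|\le1$. By compactness, there are constants $\nu,L>0$ such that $Q_j\succeq\nu I$ for all $j\ge1$, and

$$
q_i(z')\le q_i(f)+L\|z'-f\|\le L\|z-f\|.
$$

For $0\le t<\tau$, some ellipsoidal constraint $i$ is violated at $z'+t(c-z')$. Thus

$$
0<(1-t)q_i(z')+tq_i(c)-t(1-t)\nu\|c-z'\|^2.
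$$

Since $q_i(c)\le0$, this gives $t\nu\|c-z'\|^2\le L\|z-f\|$. Letting $t\uparrow\tau$, we obtain

$$\|\mathcal P^*-z'\|^2\le\tau\|c-z'\|^2\le(L/\nu)\|z-f\|,$$

which also holds when $\tau=0$. The estimate follows with $C=1+\sqrt{L/\nu}$. ∎

## F Proofs of Lemma 4.1 and Theorem 4.2(a) (Impossibility)

*Proof of Lemma 4.1.* We use the Morse function argument of Serre (1992, §4.4). The map $T(u)=\alpha u-R(u)$ has degree $N$ for $\alpha\neq0$. Its finite critical values come from the solutions $u_i$ of $R'(u)=\alpha$.

Outside finitely many values of $\alpha$, these solutions are simple and locally analytic in $\alpha$. The critical value $\alpha u_i-R(u_i)$ has derivative $u_i$ with respect to $\alpha$. Distinct critical points therefore have distinct critical values for all but countably many $\alpha$.

For such $\alpha$, a loop around each finite critical value acts as a transposition. These loops generate the monodromy group, which is transitive and equals the Galois group. A transitive group generated by transpositions is $S_N$. ∎

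*Proof of Theorem 4.2(a).* Use the instances of Sections 4.1 and 4.2. In both, the quadratic parts do not involve $x$, and the other coefficients are affine in $x$. An affine function of $x$ and the unique feasible point solves (6).

Suppose that a $k$-program solves (6) on an uncountable set $X$. We adapt the classical Liouville argument (see Khovanskii, 2014) to programs with branches.

**Removing the branches.** We maintain an open interval that contains uncountably many points of $X$, and on which all values computed so far are analytic. The behavior of the next instruction can change only at zeros or poles of finitely many nonzero meromorphic functions. For a division, sign or logarithm, use the relevant argument unless it vanishes identically. For a root, use the nonzero coefficients and the discriminant arising in the square-free factorization over the field of meromorphic functions.

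Removing these discrete sets leaves countably many intervals. One of them still contains uncountably many points of $X$, and the new value is analytic on it. After the last instruction, the identity theorem shows that (6) holds on a whole interval.

**The field tower.** The solution now lies in a finite tower of differential fields over $\mathbb C(x)$, consisting of meromorphic functions on this interval. Each step $K\subset K(t)$ adjoins one of the following:

- an algebraic element of degree at most $k$;
- an exponential of an element of $K$;
- an antiderivative of an element of $K$.

Indeed, sines and cosines are rational in a complex exponential. Logarithms and arctangents are antiderivatives. The error function takes an exponential step followed by an antiderivative.

We show that the Galois group of (6) contains $A_N$ over every field in the tower. It does so initially by Lemma 4.1. A transcendental step leaves the group unchanged. Suppose instead that $t$ is algebraic over $K$, of degree $l$.

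- If $t'\in K$, then $t-\operatorname{Tr}(t)/l$ has derivative zero. Hence $t\in K$.
- If $t'/t\in K$, then $t^l/\operatorname{Norm}(t)$ has derivative zero. Hence $t^l\in K$, and the extension is cyclic.
- If $l\le k$, then the group is replaced by a subgroup of index at most $k<N$.

For $N\ge5$, the group $A_N$ has no nontrivial cyclic quotient and no proper subgroup of index less than $N$. It therefore survives every step. Equation (6) thus remains irreducible of degree $N$ over the last field, although it has a root there. This is a contradiction. ∎

## G Proof of Theorem 4.2(b) (Strictly Feasible Instances)

Tame programs are definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with restricted analytic functions and exponentiation. We use three published facts.

1. This structure is o-minimal (van den Dries et al., 1994). In particular, definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable set with empty interior is null and nowhere dense.
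2. The field $\mathbb T$ of logarithmic-exponential series in an infinitesimal $\varepsilon>0$ is an elementary extension of $\mathbb R_{\mathrm{an},\exp}$, in which restricted analytic functions act by Taylor expansion. For a subfield $K\subset\mathbb R$ closed under $\exp$ and $\log$, the same construction gives a subfield $\mathbb T_K$ containing $K$ and $\varepsilon$. It is closed under $\exp$ and $\log$, and it is a directed union of Hahn series fields over $K$ (van den Dries et al., 1997; 2001).
3. For a finite extension of a Henselian valued field of residue characteristic zero, the degree is the ramification index times the residue degree (Engler & Prestel, 2005).

**Lemma G.1 (Limits of Programs).** Let $K\subset\mathbb R$ be a field closed under all instructions of $k$-programs. If a tame $k$-program $F(\varepsilon)$ with constants in $K$ has a finite limit as $\varepsilon\downarrow0$, then that limit lies in $K$.

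*Proof.* We check that $\mathbb T_K$ is closed under the instructions of a tame program. Fact 2 covers arithmetic, sign, $\exp$ and $\log$. The Taylor coefficients of $\arctan$, $\sin$, $\cos$ and $\operatorname{erf}$ at points of $K$ lie in $K$, which covers finite arguments. For infinite arguments of $\arctan$, use $\arctan t=\pm\pi/2-\arctan(1/t)$.

As a directed union of Hahn fields, $\mathbb T_K$ is Henselian with residue field $K$. Its value group is divisible, because it is closed under real radicals. By Fact 3, an extension of degree $l\le k$ inside $\mathbb T$ has a residue field of degree $l$ over $K$ inside $\mathbb R$. The assumption on $K$ forces $l=1$. This covers the root instructions.

Thus $F(\varepsilon)\in\mathbb T_K$. By elementarity, its residue is the real limit. ∎

*Proof of Theorem 4.2(b).* Let $B$ be the set of strictly feasible data on which the tame program $F$ fails. Suppose that $B$ has empty interior. By Fact 1, it is null.

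Let $q(x)$ be the data from part (a), with unique feasible point $y^*(x)$. Let $\Omega$ be a small open neighborhood of the tuple whose entries are all $-(1+\|y\|^2)$. For $v\in\Omega$ and small $\varepsilon>0$, the data $q(x)+\varepsilon v$ are strictly feasible, and their feasible sets shrink to $y^*(x)$.

Fix $x$, and consider those $v\in\Omega$ for which $q(x)+\varepsilon v\in B$ for all small $\varepsilon>0$. They form a definable subset of the null set

$$\bigcup_{j\ge1}\{v:q(x)+v/j\in B\}.$$

This subset is nowhere dense, so it misses some rational $v\in\Omega$. For this $v$, Fact 1 gives $q(x)+\varepsilon v\notin B$ for all small $\varepsilon>0$. Hence

$$
\lim_{\varepsilon\downarrow0}F(q(x)+\varepsilon v)=y^*(x).
$$

Let $K_0$ be the countable field generated by the constants of $F$ and the coefficients of the family $q(\cdot)$. Let $K_x$ be the set of values at $x$ of all $k$-programs with constants in $K_0$. It is a field closed under all instructions, so Lemma G.1 gives $y^*(x)\in K_x^n$.

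Thus for every $x\in[-\delta,\delta]$, one of countably many $k$-programs returns $y^*(x)$. One of these programs does so for uncountably many $x$, which contradicts part (a). ∎

## H Proof of Theorem 4.3 (Sharp Threshold)

*Proof.* The inequality $(m-2)(n-2)\le1$ holds exactly when $m\le2$, or $n\le2$, or $m=n=3$. In these cases, Theorems 3.3 and 3.5 give a closed-form anchor for the basic problem. Lemma 3.2 and (4) then give the layer.

For the converse, observe that a basic problem embeds in (1) for any $p$ and $\sigma$, by repeating ellipsoids and using the affine constraint $0\le1$. Repetition also shows that $\kappa$ is nondecreasing in $m$. Adding the square of a new variable to every ellipsoidal constraint shows that it is nondecreasing in $n$.

Theorem 4.2 gives $\kappa(4,3)\ge5$. With $r=1$ and $d=4$, it also gives $\kappa(3,4)\ge5$. Every pair with $(m-2)(n-2)\ge2$ dominates one of these two pairs, so it admits no closed-form layer. The proof in Appendix G applies unchanged to the padded families, so the failure on an open set also holds for all such pairs.

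For the quantitative lower bound, take

$$r=\lfloor\min(m-1,n)/2\rfloor,\qquad d=2\lfloor n/(2r)\rfloor.$$

Then $2r+1\le m$, $rd\le n$ and $s/4\le r\le s/2$. Moreover,

$$d\ge\max(2,n/s)\ge\sqrt{2n/s}.$$

Theorem 4.2 gives $\kappa(m,n)\ge d^r+1$ when $d^r\ge4$. When $d^r<4$, the same bound follows from $\kappa\ge4$. Hence $\kappa(m,n)\ge(2n/s)^{s/8}$.

For the upper bound, Theorem 3.5 gives

$$
\kappa(m,n)\le U(m,n)\le2^s\sum_{j\le s}\binom nj\le(2en/s)^s. \qquad ∎
$$
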